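# Localized Eigenvectors Detect Communities: Spectral Embeddings Reach the Kesten–Stigum Threshold on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs of bounded average degree, the leading eigenvectors of the adjacency matrix concentrate on high-degree nodes and are widely regarded as useless for community detection. We prove that they suffice to reach the optimal detection threshold. Consider the two-community stochastic block model with mean degree $d$ and signal-to-noise ratio $\kappa=d\lambda^2>1$. Take the leading $N^\alpha$ eigenvectors, where $\log(1/\lambda^2)/\log d<\alpha<1$. Apply a rescaled $\tanh$ to each entry, and fit least squares on a vanishing fraction of labeled nodes. The resulting classifier has expected error at most $1/(2\kappa)+o(1)$, which beats guessing at every point above the Kesten–Stigum threshold. In the same regime, the untransformed eigenvectors explain none of the label variance, and graph neural networks (GNNs) of sublogarithmic radius are no better than chance.

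## 1. Introduction

A spectral embedding (SE) represents each node by its entries in the leading eigenvectors of the adjacency matrix, and passes these coordinates to a classifier. The method is well understood on dense graphs. When the average degree is bounded, the leading eigenvectors sit on the nodes of largest degree, and the accepted view is that they say nothing about communities [2]. Ruiz, Huang and Villar [1] proposed sparsity as a reason to prefer GNNs. Their evidence is a perturbation bound that weakens with sparsity, together with experiments in which many eigenvectors feed a network with one hidden layer. This leaves open whether a sparse SE loses the community information, or only makes it harder to read.

We show that the information is retained, and that one hidden layer can read it. A localized eigenvector shrinks by a predictable factor at each step away from its center. Its very small entries therefore tell a node how far that center is. A saturating nonlinearity turns the eigenvector into an approximate indicator of a large ball, and a weighted vote over these balls classifies the node.

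Thm. 1 describes these tails at distances up to $(1-\epsilon)\log_dN$, for polynomially many eigenvectors. Thm. 2, the main result, shows that the transformed embedding explains at least a fraction $1-1/\kappa$ of the label variance. This is the fraction that the informative eigenvector explains when the degree is large [3]. By contrast, linear regression on the embedding and shallow GNNs both fail (Prop. 1).

**Related work.** The threshold $\kappa=1$ was predicted in [4] and established in [5, 6]. A vanishing fraction of labels does not lower it [7]. The known spectral methods that reach it replace the adjacency matrix, by path counts [6], the non-backtracking operator [2, 8], a distance matrix [9] or the Bethe Hessian [10]. Deleting high-degree nodes works for sufficiently large $\kappa$ [11]. We know of no earlier guarantee, at any $\kappa$, for the leading eigenvectors of the unmodified matrix at bounded degree.

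The extreme eigenvalues were located in [12]. At constant degree, [13] proves localization of the top $\log^{o(1)}N$ eigenvectors and describes them at bounded distance from their centers. We borrow from it the use of the Perron vector of a ball. For growing degree, [14] derives localization from anticoncentration of local eigenvalues, a strategy we also follow. See [15] for inhomogeneous graphs.

Voting over distant nodes goes back to [16], and graph distances are used for community detection in [9, 17]. Those analyses do not transfer directly, because the error in approximating an eigenvector by a ball exceeds the signal by a power of $N$. We handle this with an exact path expansion, in the spirit of the random-walk representations of [18].

## 2. Preliminary Definitions

Let $G$ be a graph on $\{1,\dots,N\}$ with adjacency matrix $A$. We write $B(h,r)$ and $S_r(h)$ for the ball and the sphere of radius $r$ around $h$. Paths are self-avoiding, while walks need not be. For a connected graph $W$, $|W|$ is its number of edges, and its *cycle rank* is the number of edges outside a spanning tree. Limits are taken as $N\to\infty$.

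### 2.1. Stochastic Block Model and Spectral Embeddings

**Definition 1 (Sparse block model).** Fix $d>1$ and $|\lambda|<1$. The labels $y_u\in\{\pm1\}$ are independent and uniform. Given the labels, each edge $uw$ is present independently with probability
$$p_{uw}=\frac dN(1+\lambda y_uy_w).$$
We set $\mu=d\lambda$ and $\kappa=d\lambda^2$.

The training set $\mathcal T$ consists of $m$ independent uniform nodes, whose labels are revealed. The *error* of a classifier is the expected fraction of nodes that it mislabels. If $\lambda>0$, $\kappa\le1$ and $m=o(N)$, every classifier has error at least $1/2-o(1)$, even if it sees the whole graph [7, Thm. 2].

Order the eigenvalues of $A$ as $|\theta_1|\ge|\theta_2|\ge\cdots$. The order-$K$ spectral embedding is the $N\times K$ matrix $V_K$ of corresponding orthonormal eigenvectors. Our results hold for any choice of signs and of bases within eigenspaces.

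### 2.2. Graph Neural Networks

A GNN is a composition of layers $X\mapsto\sigma(\sum_kA^kXH_k)$, where $\sigma$ acts entrywise. Its *radius* $\rho$ is the sum of the polynomial degrees of its layers. The input consists of the training labels, with zeros off $\mathcal T$, and optionally i.i.d. noise features. The training loss depends only on the radius-$\rho$ balls around $\mathcal T$ and their inputs. We allow the weights to be any function of these data.

## 3. Main Results

We first record two obstructions. We then describe the tails of localized eigenvectors and use them to classify nodes. The proofs are in the Appendix.

### 3.1. Limitations of Linear Readouts and Shallow GNNs

**Proposition 1.** *For all $d$ and $\lambda$ as in Def. 1, the following hold.*

1. *If $K=o(N)$, then $\min_c\frac1N\|y-V_Kc\|^2\to1$ in probability.*
2. *If $m\le N^\gamma$ with $\gamma<1$, every GNN of radius $o(\log N)$ has error $1/2-o(1)$.*

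Both facts are elementary, and the second is a variant of [7, Prop. 2]. They hold however large $\kappa$ is.

### 3.2. Localized Eigenvectors Measure Distance

Fix $\beta,\epsilon\in(0,1)$, and let $\eta>0$ be sufficiently small in terms of $d$ and $\beta$. Set
$$\Delta=\Big\lfloor\frac{(1-\beta)\log N}{\log\log N}\Big\rfloor,\quad \Lambda=\sqrt\Delta,\quad R=\Big\lceil\frac{\log N}{(\log\log N)^{2/3}}\Big\rceil,\quad R'=\Big\lceil\frac{\log N}{(\log\log N)^{1/3}}\Big\rceil,$$
$$\ell=\lfloor(1-\epsilon)\log_dN\rfloor,\quad L=\ell+6R',\quad q=\frac{e^{(1+d/2)/\Delta}}{\Lambda},\quad \tau=q^{\ell+1/2}.\tag{1}$$
The number $q$ is the typical decay of an eigenvector per step. Thus $\tau$ separates distance $\ell$ from distance $\ell+1$.

**Definition 2 (Hubs).** A node is *big* if its degree exceeds $\eta^3\Delta$. A node $h$ of degree $\Delta$ is a *$\rho$-hub* if $B(h,\rho)$ induces a tree with no other big node, and
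$$1-\eta\le\frac{|S_j(h)|}{\Delta d^{j-1}}\le1+\eta\qquad(1\le j\le\rho).$$
A *hub* is a $2R'$-hub.

**Definition 3 (Ellipses).** For $x\ne h$, the *ellipse* $\mathcal E(x,h)$ is the union of all walks from $x$ to $h$ of length at most $L$. The pair $(x,h)$ is *regular* if its ellipse is a nonempty tree and the path $h,u_1,\dots,u_r=x$ satisfies two conditions:

- no big node other than $h$ is within distance $R'$ of the path;
- $|\sum_{i=1}^r\deg u_i-(d+2)r|\le\eta\log N$.

Suppose that $\operatorname{dist}(x,h)\le\ell+R'$. Then the ellipse contains every edge at every node within distance $2R'$ of a geodesic from $x$ to $h$. So it determines whether $h$ is a hub and whether the pair is regular.

**Theorem 1 (Eigenvector tails).** *There are a constant $C$ and a set $\Omega$ of graphs with $\mathbb P(G\in\Omega)\to1$ such that the following holds. For every $G\in\Omega$ and every hub $h$, the matrix $A$ has a simple eigenvalue $\theta^h\ge\Lambda$ with a unit eigenvector $v^h$ satisfying $v^h(h)\ge1/4$. For every $x\ne h$, with $r=\operatorname{dist}(x,h)$:*

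1. *$|v^h(x)|\le\Lambda^{-\min(r,L)+CR}$.*
2. *If $(x,h)$ is regular, then*
$$\big|\tanh(v^h(x)/\tau)-\mathbf 1\{r\le\ell\}\big|\le\Lambda^{-\max(1,r-\ell)/4}.\tag{2}$$
3. *If $r\le\ell+R'$, then replacing $G$ by any graph in $\Omega$ with the same ellipse $\mathcal E(x,h)$ changes $\tanh(v^h(x)/\tau)$ by at most $\Lambda^{-R'/4}$.*

The theorem includes the Erdős–Rényi case $\lambda=0$. Item 2 gives the approximation by a ball, but it has exceptional pairs and a slowly vanishing error. Item 3 has no exceptional pairs, and its error is smaller than every power of $N$.

### 3.3. Spectral Embeddings for Community Detection

Define
$$\alpha_\star=\frac{\log(1/\lambda^2)}{\log d}.$$
We have $\alpha_\star<1$ exactly when $\kappa>1$. For fixed $\lambda$, $\alpha_\star\to0$ as $d\to\infty$.

**Theorem 2 (Spectral embeddings reach the threshold).** *Let $\kappa>1$, $\alpha_\star<\alpha<1$ and $K=\lceil N^\alpha\rceil$. Choose $\beta\in(\alpha_\star,\alpha)$ and $0<\epsilon<\beta-\alpha_\star$. With $\tau$ as in (1), let $\Phi=\tanh(V_K/\tau)$, applied entrywise.*

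1. *The transformed embedding satisfies*
$$\mathbb E\min_{c\in\mathbb R^K}\frac1N\|y-\Phi c\|^2\le\frac1\kappa+o(1).$$
2. *Let $\hat c$ be the minimum-norm least-squares fit on $\mathcal T$, and let $\zeta$ be uniform on $[-\frac12,\frac12]$. The classifier $x\mapsto\operatorname{sign}((\Phi\hat c)_x-\zeta)$ has error at most*
$$\frac1{2\kappa}+\frac{4K}m+o(1).$$

The classifier is a network with one hidden layer and $K$ trained weights. It sees the graph only through rows of $V_K$. Take $m=N^\gamma$ with $\alpha<\gamma<1$. Then it beats guessing for every $\kappa>1$, while every GNN of radius $o(\log N)$ fails. With few labels and no informative features, the ordering of SEs and shallow GNNs suggested in [1] is therefore reversed.

The exponent has a simple interpretation. A hub at distance about $\log_dN$ has correlation of size about $N^{-\alpha_\star/2}$ with a node, so a vote needs about $N^{\alpha_\star}$ hubs. We do not prove that this dimension is necessary for other classifiers. The result is asymptotic, and it uses eigenvector entries to $O(\log N\log\log N)$ binary places. It does not cover embeddings corrupted by noise of size $N^{-C}$, or the normalized adjacency matrix.

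## 4. Appendix

Constants $C,c>0$ may depend on all fixed parameters and may change from line to line. The constants in $O(\eta)$ and $O(\eta\log N)$ depend only on $d$ and $\beta$. A quantity is *negligible* if it is smaller than every power of $N$. We often use
$$N^C=\Lambda^{o(R)},\qquad R=o(R'),\qquad C^{R'}=N^{o(1)}.$$

### 4.1. Proof of Proposition 1

We have $\theta_K^2\|V_K^\top y\|^2\le\|Ay\|^2\le\sum_u(\deg u)^2$, and the last sum has mean $O(N)$. For every fixed $D$, with high probability a linear number of components are stars of degree $D$. Each has eigenvalue $\sqrt D$. So $|\theta_K|\to\infty$ in probability, which proves item 1.

For item 2, fix a node $x$. Reveal all other labels, and all edges meeting the radius-$\rho$ balls around $\mathcal T$. With high probability these edges cover at most $N^{\gamma+o(1)}$ nodes and miss $x$. The odds of $y_x$ are then $1+o(1)$.

Now explore $B(x,\rho)$. With high probability it has $N^{o(1)}$ nodes and avoids the revealed part. For either value of $y_x$, each offspring count is within $N^{-c}$ of Poisson($d$) in total variation. The ball and its input are thus asymptotically independent of $y_x$, and so is the output at $x$. ∎

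### 4.2. Proof of Theorem 1

**The eigenvalue of a ball.** Let $h$ be an $R'$-hub, and let $T$ be a subtree of $B(h,R')$ containing $h$ and its neighbors. Let $\vartheta=\vartheta(T)\ge\Lambda$ be its top eigenvalue, and $\psi$ its Perron vector with $\psi(h)=1$. If $u$ has parent $u'$ and descendant tree $T_u$, then $\psi(u)=g_u\psi(u')$, where
$$g_u=[(\vartheta-A_{T_u})^{-1}]_{uu}=\Big(\vartheta-\sum_{w\text{ child of }u}g_w\Big)^{-1}.$$
A tree of maximum degree $D$ has norm at most $2\sqrt D$. So $\|A_{T_u}\|\le\eta\Lambda$ and $1\le\vartheta g_u\le1/(1-\eta)$. The eigenvalue equation at $h$ reads $\vartheta^2=\sum_{u\sim h}\vartheta g_u$. Using Def. 2, we obtain
$$(2\Lambda)^{-j}\le\psi(u)\le(2/\Lambda)^j\ \text{ at depth }j,\qquad\|\psi\|^2\le10.\tag{3}$$

Write $\vartheta^h$ for the top eigenvalue of the whole ball. A neighbor $u$ of $h$ with $n_u$ children has $\vartheta g_u=1+(1+O(\eta))n_u/\Delta$. Hence
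$$(\vartheta^h)^2=\Delta+d+O(\eta).\tag{4}$$
For nested subtrees $T_1\subset T_2$, evaluating $\langle\psi_1,A_{T_2}\psi_2\rangle$ in two ways gives
$$(\vartheta(T_2)-\vartheta(T_1))\langle\psi_1,\psi_2\rangle=\sum_{u\in T_1,\ z\in T_2\setminus T_1,\ u\sim z}\psi_1(u)\psi_2(z),\tag{5}$$
where $1\le\langle\psi_1,\psi_2\rangle\le10$.

**Lemma 1 (Anticoncentration).** *For each node $h$, the probability that $h$ is an $R'$-hub with $|\vartheta^h-s|\le\Lambda^{-3R}$ is negligible, uniformly in $s\in\mathbb R$.*

*Proof.* Let $J=\lceil(\log\log N)^{5/6}\rceil$. Choose levels $j_1<\dots<j_J$ in $[R/2,R]$ with gaps at least $R/(3J)$, and let $U=\bigcup_iS_{j_i}(h)$. Form $G_0$ by deleting the edge at every leaf whose distance from $h$ is one of the numbers $j_i+1$. Outside a negligible event, $G_0$ has at least $cN$ isolated nodes.

Condition on $G_0$ and $y$. The possible graphs $G$ are exactly those obtained by joining some isolated nodes of $G_0$ to one node of $U$ each. The isolated nodes choose independently, and each picks a given $u\in U$ with probability at least $c/N$. The event in the lemma is a set $\mathcal S$ of vectors $(n_u)_{u\in U}$ of leaf counts. We may assume $\mathcal S\ne\emptyset$, so that $|S_{j_i}(h)|\ge d^{R/2}$.

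Replace the number of isolated nodes of each label by a Poisson variable with the same mean. The original law is recovered by conditioning on an event of probability at least $c/N$, so this costs a factor $CN$. The $n_u$ are now independent Poisson variables with means at least $c$.

Suppose that $n,n'\in\mathcal S$ agree on the first $i-1$ levels, and that on the $i$th level $n'\ge n$ and $n'\ne n$. Let $T,T'$ be the two balls. Removing the leaves attached at later levels gives trees $T_0\subsetneq T_0'$. By (3) and (5),
$$\vartheta(T')-\vartheta(T_0)\ge\vartheta(T_0')-\vartheta(T_0)\ge C^{-R}\Lambda^{-2j_i-1},$$
$$\vartheta(T)-\vartheta(T_0)\le C^R\Lambda^{-2j_i-1-2R/(3J)}.$$
Since $J=o(\log\Lambda)$, it follows that $\vartheta(T')-\vartheta(T)>2\Lambda^{-3R}$. This contradicts $n,n'\in\mathcal S$.

So, given the earlier levels, the counts on level $i$ that extend to an element of $\mathcal S$ form an antichain, as in [19]. Generate these counts from the first $\nu$ terms of an i.i.d. sequence of nodes, where $\nu$ is an independent Poisson variable with mean at least $cd^{R/2}$. Given the sequence, at most one value of $\nu$ lands in the antichain. That value has probability at most $Cd^{-R/4}$. The total probability is at most $CN(Cd^{-R/4})^J$, which is negligible because $JR/\log N\to\infty$. ∎

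**The set $\Omega$.** For suitable constants $C_0=C_0(d)$ and $C_1$, let $\Omega$ consist of the graphs with the following properties.

- (a) For every $r$, there are at most $N^2(2d)^r$ paths of length $r$.
- (b) Every set of $n$ nodes spans at most $C_0n$ edges.
- (c) Every subtree with $n$ nodes contains at most $C_1(1+n/\log N)$ big nodes.
- (d) For every $R'$-hub $h$, the number $\vartheta^h$ is farther than $\Lambda^{-3R}$ from the spectrum of $G-B(h,R')$.

Each holds with high probability. Property (a) follows from Markov's inequality, since the mean is at most $Nd^r$. Property (b) follows by summing the union bound $[(eN/n)(edn/(C_0N))^{C_0}]^n$ over $n$.

For (c), it suffices to consider trees whose leaves are big. If such a tree has $k$ big nodes, their degrees in the tree sum to at most $3k$. So at least $ck\Delta$ further edges meet them, which has probability at most $(C/\Delta)^{ck\Delta}\le N^{-c'k}$. The expected number of $n$-node trees with a marked subset is at most $NC^n$. A union bound gives (c) for large $C_1$.

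For (d), condition on $y$ and on the edges meeting $B(h,R')$. The law of the remaining spectrum depends only on the two remaining community sizes. Apply Lemma 1 with a union bound over these sizes, over the eigenvalues, and over $h$.

**Resolvent bounds.** Fix $G\in\Omega$ and a hub $h$. For any graph with resolvent $\Gamma=(s-A)^{-1}$, we have
$$\Gamma_{uw}=\sum_{P:u\to w}\frac{\det(s-A_{G-P})}{\det(s-A)}=\sum_{P:u\to w}\det\Gamma[P].\tag{6}$$
The sums are over paths, and $\Gamma[P]$ is the principal submatrix on the nodes of $P$. The first equality is the path formula for cofactors, and the second is Jacobi's identity [20, Ch. 4].

Let $A_0$ be the adjacency matrix of the nodes that are not big. By (b), its edges can be oriented with outdegrees at most $2C_0$. Hence $\|A_0\|\le2\sqrt{2C_0\eta^3\Delta}\le\eta\Lambda$. For $s\ge\Lambda-1$, the matrix $\Gamma_0=(s-A_0)^{-1}$, extended by zero, has norm at most $2/\Lambda$. By (6) and (a),
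$$|(\Gamma_0)_{uw}|\le N^2(4d/\Lambda)^{\operatorname{dist}(u,w)}.\tag{7}$$

Let $\psi$ be the Perron vector of $B(h,R')$, extended by zero. By (3), $\|(A-\vartheta^h)\psi\|\le\Lambda^{-R'/2}$. So $A$ has an eigenvalue $\theta=\theta^h$ within $\Lambda^{-R'/2}$ of $\vartheta^h$, and $\theta\ge\Lambda$ by (4).

Let $\mathcal B$ be the set of big nodes other than $h$. Let $f$ be a unit eigenvector of $G-h$ with eigenvalue $s\ge\Lambda-1$. Off $\mathcal B$ we have $f=\Gamma_0A(f\mathbf 1_{\mathcal B})$. By (7), $|f|\le\Lambda^{-(1-o(1))R'}$ on $B(h,R')$. Restricting $f$ to the complement shows that $s$ is within $\Lambda^{-R'/2}$ of the spectrum of $G-B(h,R')$. Property (d) now gives
$$\|\Gamma\|\le2\Lambda^{3R},\qquad\text{where from here on }\ \Gamma=(\theta-A_{G-h})^{-1}.$$
By interlacing, $\theta$ is simple and is at least $\Lambda^{-3R}/2$ from the other eigenvalues of $A$. With a suitable sign, its unit eigenvector $v=v^h$ satisfies
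$$\big\|v-\psi/\|\psi\|\big\|\le\Lambda^{-R'/3}.\tag{8}$$
In particular $v(h)\ge1/4$.

Take $s=\theta$ in $\Gamma_0$. The Schur complement formula gives
$$\Gamma=\Gamma_0+X\,\Gamma[\mathcal B]X^\top,$$
where $X$ has columns $\delta_z+\Gamma_0A\delta_z$ for $z\in\mathcal B$.

Let $P$ be a path of length $r$ in $G-h$, and let $k$ nodes of $\mathcal B$ lie within distance $R'$ of it. Together with $P$, they lie in a tree with at most $r+1+kR'$ nodes. So (c) gives $k\le C(1+r/\log N)$. By (7), the other columns of $X$ change $\Gamma[P]$ by at most $\Lambda^{-R'/2}$ in norm. Thus
$$\Gamma[P]=\Gamma_0[P]+(\text{a matrix of rank at most }k)+O(\Lambda^{-R'/2}).\tag{9}$$
All but $k$ singular values of $\Gamma[P]$ are at most $3/\Lambda$, so
$$|\det\Gamma[P]|\le(3/\Lambda)^{r+1}\Lambda^{4Rk}.$$
Summing with (a) gives a geometric series with ratio $o(1)$. Therefore
$$\sum_{P:\,|P|\ge n}|\det\Gamma[P]|\le\Lambda^{-n+CR}\quad(n\le L),\qquad|\Gamma_{uw}|\le\Lambda^{-\min(\operatorname{dist}(u,w),L)+CR}.\tag{10}$$
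Finally, the eigenvalue equation and (6) give
$$v(x)=v(h)\sum_{u\sim h}\Gamma_{ux}=v(h)\sum_{P:h\to x}\det\Gamma[P-h].\tag{11}$$
Together with (10), this proves item 1.

**Regular pairs.** For a regular pair, exactly one path in (11) has length at most $L$. The others contribute at most $\Lambda^{-L+CR}\le\tau\Lambda^{-5R'}$. Let $Q=\{u_1,\dots,u_r\}$ be the short path without $h$. Here $k=0$ in (9), and the eigenvalues of $\Gamma_0[Q]$ are at least $1/(2\Lambda)$. So $\det\Gamma[Q]=(1+o(1))\det\Gamma_0[Q]$.

Write $\theta\Gamma_0[Q]=I+M$, where $M=\sum_{n\ge1}\theta^{-n}A_0^n[Q]$ and $\|M\|\le2\eta$. By regularity,
$$\Sigma:=\operatorname{tr}A_0^2[Q]=(d+2)r+O(\eta\log N).$$
For $n\ge2$ we have $|\operatorname{tr}A_0^n[Q]|\le(\eta\Lambda)^{n-2}\Sigma$ and $\|A_0^n[Q]\|_F\le(\eta\Lambda)^{n-1}\sqrt\Sigma$. Also $A_0[Q]$ is the adjacency matrix of a path. Hence
$$\Delta\operatorname{tr}M=(d+2)r+O(\eta\log N),\qquad\Delta\|M\|_F^2=2r+O(\eta\log N).$$
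Use $\log\det(I+M)=\operatorname{tr}M-\frac12(1+O(\eta))\|M\|_F^2$ together with (4). This yields
$$\log\det\Gamma[Q]=-r\log\Lambda+\frac{(1+d/2)r+O(\eta\log N)}{\Delta}=r\log q+O(\eta)\log\Lambda.$$
For small $\eta$, the determinant is within a factor $\Lambda^{1/10}$ of $q^r$. If $r\le\ell$, then $v(x)/\tau\ge\Lambda^{1/3}$. If $\ell<r\le L$, then
$$|v(x)|/\tau\le q^{r-\ell-1/2}\Lambda^{1/10}+\Lambda^{-5R'}\le\Lambda^{-(r-\ell)/4}.$$
This proves item 2.

**Dependence on the ellipse.** Let $G'\in\Omega$ have the same ellipse $\mathcal E$, and let $(\theta',v')$ be its eigenpair for $h$. For a node $z$ of $\mathcal E$, the distances $a(z)$ to $x$ and $b(z)$ to $h$ are the same in both graphs, because the geodesics lie in $\mathcal E$. If $z$ meets an edge outside $\mathcal E$ in either graph, then
$$a(z)+b(z)\ge L-1,\qquad\text{and so}\qquad2b(z)\ge L-1-r.\tag{12}$$

Let $f$ be the restriction of $v'$ to the nodes of $\mathcal E$, and put $\xi=(A-\theta')f$. In view of $A'v'=\theta'v'$, the edges of $\mathcal E$ cancel in $\xi$. What remains is a sum of $O(N^2)$ point masses. Each is located within $G$-distance one of a node $z$ satisfying (12), and has size at most $\Lambda^{-b(z)+CR}$ by item 1 for $G'$. Item 1 for $G$ and (10) then give
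$$|\langle v,\xi\rangle|\le\Lambda^{-(L-r)+CR},\qquad|(\Gamma\xi)(x)|\le\Lambda^{-L+CR},\qquad|(\Gamma f)(x)|\le\Lambda^{-r+CR}.$$
The last bound uses $a(z)+b(z)\ge r$ throughout $\mathcal E$.

The two graphs have the same $\psi$, so $\langle v,f\rangle=1-o(1)$ by (8). Since $\langle v,\xi\rangle=(\theta-\theta')\langle v,f\rangle$, we get $|\theta-\theta'|\le\Lambda^{-(L-r)+CR}$.

Let $\chi=v'(h)/v(h)$, which is $1+O(\Lambda^{-R'/3})$ by (8). The vector $f-\chi v$ vanishes at $h$, so elsewhere it equals $\Gamma((\theta-\theta')f-\xi)$. Thus
$$|v'(x)-\chi v(x)|\le\Lambda^{-L+CR}\le\tau\Lambda^{-5R'}.$$
Since $|\tanh(\chi t)-\tanh t|\le C|\chi-1|$ for all real $t$, item 3 follows. ∎

### 4.3. Proof of Theorem 2

**An exactly local feature.** For $x\ne h$, define a function $F_{xh}$ on all graphs, with $r=\operatorname{dist}(x,h)$, as follows.

- If $h$ is not a hub or $r>\ell+R'$, set $F_{xh}=0$.
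- Otherwise, let $F_{xh}$ be the value of $\tanh(v^h(x)/\tau)$ in a graph of $\Omega$ with the same ellipse, chosen once for each ellipse.
- If no such graph exists, set $F_{xh}=\mathbf 1\{r\le\ell\}$.

Then $|F_{xh}|\le1$, and $F_{xh}$ depends only on $\mathcal E(x,h)$. In every graph it obeys the bound (2) whenever $h$ is a hub and the pair is regular. On $\Omega$, Thm. 1 shows that it differs negligibly from $\tanh(v^h(x)/\tau)$ for every hub $h$. Put
$$\pi=\mathbb P(\mathrm{Poisson}(d)=\Delta-1)=N^{\beta-1+o(1)},\qquad Z=\frac{\pi\mu^{\ell+1}}{\mu-1}.$$

**Proposition 2 (Moments).** *Uniformly over distinct $x,h_1,h_2$,*
$$\mathbb E[y_xy_{h_1}F_{xh_1}]=(1+o(1))\frac ZN,\qquad\mathbb E[y_{h_1}y_{h_2}F_{xh_1}F_{xh_2}]=(1+o(1))\frac{\kappa}{\kappa-1}\frac{Z^2}{N^2}.$$

We prove this in Sec. 4.4, and first deduce the theorem.

**Approximation.** Our choice of $\epsilon$ gives
$$\pi\kappa^\ell=N^{\beta-1+(1-\epsilon)(1-\alpha_\star)+o(1)}\ge N^c.$$
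As $|\mu|\ge\kappa$, we also have $|Z|\to\infty$. Let $s_x=Z^{-1}\sum_{h\ne x}y_hF_{xh}$.

A union bound over paths from $x$ to $h$, together with the requirement $\deg h=\Delta$, gives $\mathbb EF_{xh}^2\le\pi d^LN^{-1+o(1)}$. So the diagonal terms of $\mathbb Es_x^2$ total at most $N^{o(1)}/(\pi\kappa^\ell)=o(1)$. By Prop. 2,
$$\mathbb E[y_xs_x]\to1,\qquad\mathbb Es_x^2\to\frac\kappa{\kappa-1},\qquad\mathbb E\big(y_x-(1-\kappa^{-1})s_x\big)^2\to\frac1\kappa.$$

We use the following consequence of [12, Thm. 1.2, Cor. 1.7(a), Prop. 1.11], applied conditionally on $y$. With high probability, the $\lfloor K/2\rfloor$th largest and smallest eigenvalues of $A$ have squares at most $(1-\alpha+o(1))\log N/\log\log N$.

Since $\beta<\alpha$, on this event and on $\Omega$ every $v^h$ is a column of $V_K$ up to sign. As $\tanh$ is odd, the vector
$$Z^{-1}\sum_{h\text{ a hub}}y_h\tanh(v^h/\tau)$$
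lies in the column span of $\Phi$. It differs from $s$ by $o(1)$ in every entry. On the complementary event, the minimum in item 1 is at most one. This proves item 1.

**Training.** We use the leave-one-out argument for clipped least squares from [21]. Condition on $G$ and $y$, and fit least squares on $m+1$ independent uniform nodes. Let $r_i$ be the residuals and $\gamma_i\in[0,1]$ the leverages, so that $\sum_i\gamma_i\le K$.

Let $e_i\le4$ be the squared error at the $i$th node of the fit to the other $m$ nodes, with the prediction clipped to $[-1,1]$. If $\gamma_i<1$, the unclipped residual of that fit is $r_i/(1-\gamma_i)$. So in all cases
$$e_i\le(1-\gamma_i)^2e_i+2\gamma_ie_i\le r_i^2+8\gamma_i.$$
By exchangeability, the clipped fit on $m$ nodes has expected squared error at most $\min_c\frac1N\|y-\Phi c\|^2+8K/m$.

If the clipped prediction at $x$ is $t$, the threshold $\zeta$ gives the wrong sign with probability at most $(\frac12-y_xt)_+\le\frac12(y_x-t)^2$. Item 2 now follows from item 1. ∎

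### 4.4. Proof of Proposition 2

We treat both moments together. Let $j\in\{1,2\}$ and $\Psi=\prod_{i\le j}F_{xh_i}$. Put $o=x$ if $j=1$, and $o=h_2$ if $j=2$. We must estimate $\mathbb E[y_{h_1}y_o\Psi]$ up to $o(|Z/N|^j)$. Errors of size $O(N^{-3})$ are acceptable.

Call $x,h_1,\dots,h_j$ the *terminals*. A walk is *short* if it goes from $x$ to some $h_i$ in at most $L$ steps. The *core* of a graph is obtained by repeatedly deleting leaves that are not terminals.

Consider a connected subgraph containing the terminals, and a short non-backtracking walk not contained in it. Follow the walk from its first new edge until it meets the subgraph or itself. We call this stretch an *ear*. Adding an ear raises the cycle rank by one and adds at most $L$ edges.

**Lemma 2 (Geometry of ellipses).** *Suppose that the $j$ ellipses $\mathcal E(x,h_i)$ are nonempty. Let $W$ be the core of their union, with cycle rank $k$.*

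1. *$W$ is the union of the short non-backtracking walks.*
2. *The number $s=(k+j)L-|W|$ is nonnegative. If $P\subseteq W$ contains a cycle or is a path from $h_1$ to $o$, then $|P|\ge jL-2s$.*

*Proof.* A non-backtracking walk between terminals stays in the core. For the converse, let $a(z)$ be the distance to $x$, and $b(z)$ the distance to the nearest $h_i$. Call an edge *outward* from $u$ to $w$ if both $a$ and $b$ increase along it.

Suppose that $uw$ is not outward in either direction. Name its ends so that $a(u)+b(w)\le a(w)+b(u)$. Take any geodesic from $x$ to $u$, then the edge, then any geodesic from $w$ to the nearest $h_i$. This walk is short. Backtracking at $u$ or $w$ would make the edge outward, so the walk is non-backtracking.

Given an outward edge of $W$, extend it by outward edges of $W$ as far as possible, to a node $w$. Geodesics to $w$ from $x$ and from the nearest $h_i$ can both be routed along this outward path. The node $w$ is not a terminal, so it meets another edge $wz$ of $W$. If $wz$ is not outward in either direction, use the previous construction with such a geodesic. Otherwise it is outward from $z$ to $w$. Then go from $x$ to $w$ along the outward path and leave by a geodesic through $z$. This takes $a(w)+b(w)\le L$ steps, and proves item 1.

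For item 2, first let $j=1$ and $r=\operatorname{dist}(x,h_1)\le L$. We claim that
$$|W|\le r+kL,\qquad\text{and}\qquad|W|\le kL+g/2\ \text{ if $W$ has a cycle of length }g.\tag{13}$$
Building $W$ from a geodesic by adding ears gives the first bound. For the second, consider the last ear that contains an edge of the cycle.

- If this ear closes on itself, then one of the walks contains a cycle. Building $W$ from that walk gives $|W|\le kL$.
- Otherwise the whole ear, of length $n$ say, lies on the cycle. Replacing it in its walk by the rest of the cycle shows that $r\le L+g-2n$. Hence $|W|\le r+n+(k-1)L\le kL+g/2$.

This proves (13), and with it item 2 for $j=1$.

For $j=2$, identify $h_1$ with $h_2$. The resulting multigraph has cycle rank $k+1$ and is still a union of short non-backtracking walks, so the proof of (13) applies to it. The image of $P$ contains a cycle. Thus $|W|\le(k+2)L$ and $|W|\le(k+1)L+|P|/2$. ∎

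**The path expansion.** Def. 1 makes sense for labels in $[-1,1]$. For a function $f$ of the graph, let $D_ef(G)=f(G\cup e)-f(G\setminus e)$. Differentiating the edge probabilities gives
$$\frac{\partial}{\partial y_u}\mathbb E[f\mid y]=\frac\mu N\sum_{w\ne u}y_w\,\mathbb E[D_{uw}f\mid y].$$
Suppose that $u\ne o$ has a uniform $\pm1$ label. Integrating over $y_u\in[-1,1]$ gives
$$\mathbb E[y_uy_of]=\frac\mu N\sum_{w\ne u}\mathbb E'[y_wy_oD_{uw}f],$$
where under $\mathbb E'$ the label $y_u$ is uniform on $[-1,1]$.

Apply this identity at $u=h_1$, then at the new node $w$, and so on. No edge is used twice, because $D_eD_e=0$. Stop on reaching $o$ or an already visited node, and call the resulting trail *finished*. Otherwise stop after $L'=\lceil5\log N/\log(1/|\lambda|)\rceil$ steps, and call it *cut*. We obtain the exact formula
$$\mathbb E[y_{h_1}y_o\Psi]=\sum_P(\mu/N)^{|P|}\,\mathbb E_P[y_{\mathrm{end}(P)}\,y_o\,D_P\Psi],\qquad D_P=\prod_{e\in P}D_e.\tag{14}$$
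Under $\mathbb E_P$, the nodes at which the identity was applied have labels uniform on $[-1,1]$.

Let $H$ be the union of the $j$ ellipses in $G\cup P$, and let $k$ be its cycle rank. Deleting edges only shrinks ellipses. So $D_P\Psi=0$ unless $P\subseteq H$, all the ellipses are nonempty, and each $h_i$ has degree at least $\Delta$ in $G\cup P$. We assume these conditions from now on.

**A counting bound.** Fix a cycle rank $k'$ and $i+1$ prescribed nodes, including $h_1$. Consider connected graphs $W\supseteq P$ of cycle rank $k'$ that contain these nodes, and have no leaves except these nodes and the end of $P$. For $n=O(\log N)$,
$$\sum_{|P|=r,\ |W|=n}(|\mu|/N)^r\,\mathbb P_P(W\subseteq G\cup P)\le N^{-k'-i+o(1)}d^n|\lambda|^r.\tag{15}$$

To see this, split $W$ into $O(1)$ *segments* at its branch points, the prescribed nodes and the end of $P$. The trail $P$ is a union of segments. There are $N^{o(1)}$ shapes, and each has at most $N^{n-k'-i}$ embeddings. A segment of length $t$ outside $P$ has probability at most $2(d/N)^t$, after averaging its interior labels. This proves (15).

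When all terminals are prescribed, the degree condition multiplies the bound by $\pi^jN^{o(1)}$. Indeed, each $h_i$ needs $\Delta-O(1)$ further edges, which given the labels has probability at most $(C/\Delta)^{\Delta-O(1)}$.

**Terms of large cycle rank.** Let $k_0$ be a large constant and suppose that $k>k_0$. Start from $P$ and geodesics from $x$ to the $h_i$. Add ears until the cycle rank is at least $k_0$, and then delete surplus edges outside $P$. This gives a graph as in (15), with $i=0$, cycle rank $k_0$ and at most $L'+(k_0+2)L$ edges.

Since $|D_P\Psi|\le2^{L'}$ and $d^L=N^{1-\epsilon+o(1)}$, these terms contribute at most
$$(2d)^{L'}N^{2-\epsilon k_0+o(1)}.$$
This is $O(N^{-3})$ once $k_0$ is large enough.

**Terms of bounded cycle rank.** Let $k\le k_0$, and let $W$ be the union of $P$ and the core of $H$. Write $D_P\Psi$ as an alternating sum over the sets of absent edges of $P$.

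If two edges of a segment are absent, the part of $H$ between them is cut off from the terminals. So $\Psi$ does not depend on the edges in between. Group the terms by the first and last absent edge of each segment. A group cancels unless, in every segment with an absent edge, these two edges are equal or adjacent. Hence
$$|D_P\Psi|\le(2L'+1)^{O(1)}=N^{o(1)}.$$

If $P$ is cut, at most $L$ of its edges lie outside the core, so $|W|\le(k+j+1)L$ by Lemma 2. By (15), these terms contribute at most $N^{1+o(1)}|\lambda|^{L'}=O(N^{-3})$.

If $P$ is finished, it lies in the core, and Lemma 2 gives
$$d^{|W|}|\lambda|^{|P|}\le d^{(k+j)L-s}|\lambda|^{jL-2s}=d^{kL}|\mu|^{jL}\kappa^{-s}\le d^{kL}|\mu|^{jL}.$$
By (15) with the degree condition, these terms contribute at most $N^{-\epsilon k+o(1)}|Z/N|^j$. So only finished trails with $k=0$ matter.

**Tree terms.** Now $H$ is a tree and $P$ is its path from $h_1$ to $o$. Deleting any edge of $P$ empties an ellipse. So the expression inside $\mathbb E_P$ in (14) is $\Psi(G\cup P)$.

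If $j=1$, the core $W$ is a path of length $r_1$, and we set $t=0$. If $j=2$, it is a tripod with legs of lengths $t,r_1,r_2$ leading to $x,h_1,h_2$. Put $n_i=t+r_i\le L$. The leg to $x$ is present with probability exactly $(d/N)^t$. After counting embeddings, each shape contributes
$$(1+o(1))\,N^{-j}\kappa^{-t}\mu^{\sum_in_i}\,I,\qquad I=\mathbb E_P\big[\Psi(G\cup P)\mathbf 1\{H\text{ is a tree}\}\,\big|\,W\subseteq G\cup P\big].\tag{16}$$

We always have $|I|\le\pi^jN^{o(1)}$. So the shapes with some $r_i\le5R'$ contribute at most $\pi N^{-1+o(1)}$ if $j=1$, and at most $\pi^2d^LN^{-2+o(1)}$ if $j=2$. Both are $o(|Z/N|^j)$, because $\mu^2>d$. Assume from now on that every $r_i>5R'$.

The conditioning in (16) affects only the labels on $W$. So $|\sum_uy_u|\le N^{2/3}$ outside a negligible event. Condition on such labels. The edges outside $W$ are independent, and each node has on average $d+O(N^{-1/3})$ of them. We use three facts.

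1. All the $h_i$ have degree $\Delta$ with probability $(1+o(1))\pi^j$. This is the Poisson approximation for the $\Delta-1$ further edges at each of them.

2. Given these degrees, all the $h_i$ are hubs with probability $1-o(1)$. Up to total variation $o(1)$, the ball around $h_i$ consists of $\Delta-1$ independent Poisson($d$) branching processes, together with those growing from the leg of $W$. Doob's $L^2$ inequality gives the sphere sizes in Def. 2 simultaneously for all radii. The leg changes them by a relative amount $o(1)$. The ball has $N^{o(1)}$ nodes, and each node other than $h_i$ is big with probability at most $N^{-c}$.

3. Given these degrees, with probability $1-O(N^{-c})$ the graph $H$ is a tree and each pair $(x,h_i)$ is regular. By Lemma 2, a cycle in $H$ requires an ear on $W$, and the expected number of ears is at most $d^LN^{-1+o(1)}=N^{-\epsilon+o(1)}$. Big nodes near a path are excluded as in fact 2, since the other $h_i$ is more than $5R'$ away along $W$. The degree sum along the path has mean $(d+2)n_i+O(1)$ and variance $O(\log N)$. Bernstein's inequality bounds the probability of a deviation $\eta\log N$ by $N^{-c}$.

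Combining these facts with (2),
$$\frac I{\pi^j}=\prod_i\mathbf 1\{n_i\le\ell\}+o(1)\prod_i\Lambda^{-(n_i-\ell)_+/8}+O(N^{-c}).$$
Insert this in (16). The error terms sum to $o(|Z/N|^j)$, because
$$\sum_t\kappa^{-t}<\infty,\qquad\sum_n|\mu|^n\Lambda^{-(n-\ell)_+/8}=O(|\mu|^\ell),\qquad|\mu|^L=|\mu|^\ell N^{o(1)}.$$

In the main term, for each fixed $t$, summing over $n_i\le\ell$ gives a factor $(1+o(1))\mu^{\ell+1}/(\mu-1)$. This factor is $O(|\mu|^\ell)$ uniformly in $t$. For $j=1$ the total is $(1+o(1))Z/N$. For $j=2$, dominated convergence gives
$$(1+o(1))\frac{Z^2}{N^2}\sum_{t\ge0}\kappa^{-t}=(1+o(1))\frac{\kappa}{\kappa-1}\frac{Z^2}{N^2}.$$
This proves Prop. 2 and completes the proof of Thm. 2. ∎
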